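# Limits on Tightening Mutual Information Based Bounds for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lower bound is established on the mutual information between the output of empirical risk minimization (ERM) and its individual training samples. The sum of these informations is at least a universal constant times the probability that the output fails to minimize the empirical risk of an independent dataset. Apart from measurability, nothing is assumed about the loss, the hypothesis space, the data distribution or the tie-breaking rule. Consequently, the $R/\sqrt n$ rate of the individual sample bound of Bu, Zou and Veeravalli cannot be beaten by any ERM whose minimizer is unique and not concentrated on one point. For scalar convex losses, a nonlinear entropy power inequality is proved, which shows that Gaussian mean estimation is exactly extremal for two samples. Finally, strongly convex problems are constructed in every dimension whose outputs have densities and attain the lower bound up to a universal constant.

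## I. Introduction

Mutual information has become a standard tool for bounding the generalization error of learning algorithms [1], [2]. For deterministic algorithms, the information between the output and the whole dataset is often infinite. Bu, Zou and Veeravalli [3] addressed this by measuring information one sample at a time, and illustrated their bound on several ERM problems. We ask how small their information terms can be for ERM.

Let $S=(Z_1,\dots,Z_n)$ consist of i.i.d. samples from a distribution $\mu$ on $\mathcal Z$. Let $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ be a loss function, and write $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. A possibly randomized algorithm $P_{W|S}$ is an *ERM* if $L_S(W)=\inf_wL_S(w)$ almost surely. This includes regularized ERM, since a regularizer can be absorbed into $\ell$. The generalization error $\mathrm{gen}(\mu,P_{W|S})$ is the expected difference between the population risk and the empirical risk of $W$.

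### Main Contributions and Related Works

Our starting point is the individual sample mutual information (ISMI) bound.

**Lemma 1** ([3, Proposition 1]). *If $\ell(w,Z)$ is $R$-sub-Gaussian under $Z\sim\mu$ for every $w$, then*
$$|\mathrm{gen}(\mu,P_{W|S})|\le\frac1n\sum_{i=1}^n\sqrt{2R^2I(W;Z_i)}.\tag{1}$$

For the sample mean of $d$-dimensional Gaussian data, it is computed in [3] that
$$I(W;Z_i)=\frac d2\log\frac n{n-1}.\tag{2}$$
Neither the order $1/n$ nor the factor $d$ is forced for general algorithms. An output can reveal much about $S$ and still be independent of every $Z_i$ [4]. Later work obtained faster generalization rates for the Gaussian example by changing the assumptions or the form of the bound [5], [6]. This leaves open whether some other ERM problem has much smaller information terms.

Information lower bounds are known for thresholds [7], [8], stochastic convex optimization [9], [10], and mean estimation, selection and principal component analysis [11]. Those in [9], [10] also cover individual sample quantities. These results apply to broad classes of algorithms, but each concerns a particular problem and a worst-case distribution.

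The closest results that we know for a fixed distribution concern special losses. For the scalar squared loss, the monotonicity of entropy [12] implies that (2) is minimal among distributions with finite variance and finite differential entropy. For two hypotheses, ERM is a linear threshold function, and such functions on the Boolean cube have Fourier weight at least $1/2$ in degrees zero and one [13].

In this paper, we treat every loss and every distribution. Let $\widetilde W$ be a copy of $W$ that is independent of $(S,W)$, and define
$$\mathcal I\triangleq\sum_{i=1}^nI(W;Z_i),\qquad \delta\triangleq P\big(L_S(\widetilde W)>L_S(W)\big).$$
If the minimizer is unique, then $\delta=P(W\ne\widetilde W)$. Our results are as follows.

1. Every ERM satisfies $\mathcal I\ge c\,\delta$ for a universal constant $c>0$. The linear dependence on $\delta$ is optimal.
2. Shannon's entropy power inequality extends to the minimizer of a sum of two independent random convex functions on $\mathbb R$.
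3. For all $d$ and all $n\ge4$, there is a smooth, strongly convex problem whose ERM has a density in $\mathbb R^d$ and satisfies $\mathcal I\le C$, for a universal constant $C$.

Thus the order $1/n$ in (2) cannot be avoided by ERM, whereas the factor $d$ can.

Section II collects preliminaries. Sections III, IV and V prove the three results in turn, and some routine details are left to the Appendices.

## II. Preliminaries

Logarithms are natural, $h$ denotes differential entropy, and $x_+=\max\{x,0\}$. The letter $C$ denotes universal constants that may change from line to line.

The spaces $\mathcal W,\mathcal Z$ are standard Borel and $\ell$ is Borel. Infima over $w$ of Borel functions, and suitable selections of approximate minimizers, are then universally measurable [14, Propositions 7.47 and 7.50]. We use this without further comment.

**Lemma 2.** *Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$ and $\sum_i\mathbb E\xi_i^2\le v$. Then $\mathbb Ee^{\sum_i\xi_i}\le e^v$, and*
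$$P\Big(\sum_i\xi_i\ge x\Big)\le e^2ve^{-x}\qquad\text{for }x\ge\max\{1,e^2v\}.$$

*Proof.* The first claim follows from $e^y\le1+y+y^2$ for $|y|\le1$. Bennett's inequality [15, Theorem 2.9] bounds the probability by $(ev/x)^x$, which is at most $ev\cdot e^{-(x-1)}$. ∎

**Lemma 3.** *Let $\eta\le1/20$, and let $E$ be an event with $P(E)\le\eta$. If $P(E\mid Z_i=z)\ge1-2\eta$ for all $i$ and all $z\in\mathcal A$, then $n\mu(\mathcal A)\le2P(E)$.*

*Proof.* By independence and Bessel's inequality,
$$n\mu(\mathcal A)(1-3\eta)^2\le\sum_i\mathrm{Var}\big(P(E\mid Z_i)\big)\le P(E).\qquad∎$$

## III. Bounding $I(W;Z_i)$ from Below

The empirical risk of $W$ is never larger than that of $\widetilde W$. On the other hand, if $\mathcal I$ is small, then a sum of bounded per-sample terms with bounded variance has nearly the same mean at $W$ and at $\widetilde W$. The difficulty is to truncate an arbitrary loss to such a sum while keeping the first property. The loss need not have any moments, and its scale may vary without bound across hypotheses.

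Throughout this section, $W$ is an ERM with $\delta>0$ and $\mathcal I<\infty$. We fix a sufficiently small universal constant $\eta\le10^{-3}$ and set $K=2/\eta+5$. The constants $C$ do not depend on $\eta$, and $\epsilon(\eta)$ denotes any quantity of the form $Ce^{-1/(C\eta)}$.

### A. Scales and Recentered Losses

Let $\Delta(w)=n\big(L_S(w)-\inf_{w'}L_S(w')\big)$. The function $s\mapsto\mathbb E\min\{\Delta(\widetilde W)/s,1\}$ decreases continuously from $\delta$ to $0$ on $(0,\infty)$. We can therefore choose $s_0>0$ such that
$$u(w)\triangleq\mathbb E\min\{\Delta(w)/s_0,1\}\quad\text{satisfies}\quad u\triangleq\mathbb E\,u(\widetilde W)=\eta^3\delta .$$
Put $v(w)=u(w)+u$, so that $v(w)\le2$ and $\mathbb Ev(\widetilde W)=2u$.

The *scale* of a hypothesis is
$$s(w)\triangleq\min\{s\ge s_0:P(\Delta(w)>s)\le\eta\}.$$
Call $w$ *inner* if $s(w)=s_0$, and *outer* otherwise. An outer $w$ has $P(\Delta(w)\ge s(w))\ge\eta$, and hence $u(w)\ge\eta$. Therefore
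$$p_{\rm out}\triangleq P(W\text{ is outer})\le u/\eta\le\eta^2.\tag{3}$$

Fix $w_0$ with $u(w_0)\le u$. Then $P(\Delta(w_0)>s_0)\le u$, so $w_0$ is inner. Let $m(w)$ be the smallest median of $\ell(w,Z)-\ell(w_0,Z)$, and define
$$X(w,z)=\ell(w,z)-\ell(w_0,z)-m(w),$$
$$Y(w)=nm(w)+\sum_iX(w,Z_i),\qquad Y^{-i}(w)=Y(w)-X(w,Z_i).$$
Since $-\Delta(w_0)\le Y(w)\le\Delta(w)$, each of the events $\{\pm Y(w)>s(w)\}$ has probability at most $\eta$. The variable $X(w,Z_i)$ has median zero and is independent of $Y^{-i}(w)$, so
$$P\big(Y^{-i}(w)>s(w)\big)\le2\eta,\qquad P\big(Y^{-i}(w)<-s(w)\big)\le2\eta.\tag{4}$$

Next define
$$\kappa(z)=\min\Big\{0,\ \inf_w\big[X(w,z)+2s(w)\big]\Big\},$$
$$\mathcal N=\{z:\kappa(z)<0\},\qquad\mathcal P_w=\{z:X(w,z)>2s(w)\},\qquad\mathcal O_w=\mathcal N\cup\mathcal P_w.$$
The single set $\mathcal N$ contains the unusually favorable samples of all hypotheses at once.

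**Lemma 4.** *The function $\kappa$ is finite $\mu$-almost everywhere, and*
$$n\mu(\mathcal N)\le2u,\qquad n\mu(\mathcal P_w)\le2\min\{\eta,u(w)\}.$$
*In particular, $n\mu(\mathcal O_w)\le\min\{4\eta,2v(w)\}$.*

*Proof.* Suppose $\kappa(z)<-x$ with $x\ge0$, and choose $w$ with $X(w,z)<-x-2s(w)$. Given $Z_i=z$, (4) shows that $\Delta(w_0)\ge-Y(w)>x+s_0$ with probability at least $1-2\eta$. Since $\Delta(w_0)$ is almost surely finite, letting $x\to\infty$ proves the first claim. Taking $x=0$ and applying Lemma 3 to $\{\Delta(w_0)>s_0\}$ bounds $\mu(\mathcal N)$.

Given $Z_i=z\in\mathcal P_w$, (4) shows that $\Delta(w)\ge Y(w)>s(w)$ with probability at least $1-2\eta$. Apply Lemma 3 to $\{\Delta(w)>s(w)\}$, whose probability is at most $\min\{\eta,u(w)\}$. ∎

After discarding a null set, we may assume that $\kappa$ is finite and Borel. The *recentered loss* $r(w,z)=X(w,z)-\kappa(z)$ satisfies $r(w,z)\ge-2s(w)$ for all $w$ and $z$. For $z\notin\mathcal O_w$, we have $r(w,z)=X(w,z)$ and $|r(w,z)|\le2s(w)$. Define
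$$A(w)=nm(w)+\sum_ir(w,Z_i),\qquad A_k(w)=nm(w)+\sum_i\min\{r(w,Z_i),ks(w)\}.$$
The difference $A-nL_S$ does not depend on $w$. Hence $W$ minimizes $A$, and $\Delta(w)=A(w)-A(W)$. The next lemma is proved in Appendix A.

**Lemma 5.** *For every $w$ and $2\le k\le K$,*
$$|\mathbb EA_k(w)|\le12s(w),\qquad\mathrm{Var}\,A_k(w)\le Ck^2v(w)s(w)^2.$$
*Moreover, for $x\ge C$,*
$$P\big(|A_4(w)|>xs(w)\big)\le Cv(w)e^{-x/6}.\tag{5}$$

### B. Two Properties of the Minimizer

We first show that the minimum of $A$ is rarely large, unless $\mathcal I$ is large.

**Lemma 6.** $P\big(A(W)>s_0/\eta\big)\le\epsilon(\eta)u+\mathcal I/\eta$.

*Proof.* Fix $i$ and $z$. There is a hypothesis $w_z$ with $r(w_z,z)+2s(w_z)\le2s_0$: take $w_0$ if $\kappa(z)=0$, and an approximate minimizer in the definition of $\kappa(z)$ otherwise. Given $Z_i=z$, the optimality of $W$ and (4) imply that, with probability at least $1-2\eta$,
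$$r(W,z)+Y^{-i}(W)\le r(w_z,z)+Y^{-i}(w_z)\le s_0.$$

Let $Z'\sim\mu$ be independent of everything else. With probability at least $1-u$, the dataset in which $Z'$ replaces $Z_i$ has $\Delta(w_0)\le s_0$. On this event, $Y^{-i}(w)+X(w,Z')\ge-s_0$ for all $w$, including $w=W$. By Lemma 4, $X(W,Z')\le2s(W)$ with probability at least $1-2\eta$. Combining the three statements gives, for almost every $z$,
$$P\big(r(W,z)>4s(W)\mid Z_i=z\big)\le5\eta.\tag{6}$$

Let $p(z)=P\big(r(\widetilde W,z)>4s(\widetilde W)\big)$. For $a\le b$, the relative entropy of a Bernoulli$(a)$ law with respect to a Bernoulli$(b)$ law is at least $(b-a)^2/(2b)$. By (6) and data processing, $D(P_{W|Z_i=z}\|P_W)\ge\eta$ whenever $p(z)>10\eta$. It follows that
$$P\big(p(Z_i)>10\eta\text{ for some }i\big)\le\mathcal I/\eta.$$
Lemma 4 also gives $n\mathbb Ep(Z)\le\mathbb E[n\mu(\mathcal O_{\widetilde W})]\le4u$. Apply Lemma 2 to the centered versions of $p(Z_i)\mathbf 1\{p(Z_i)\le10\eta\}/(10\eta)$, with $v=u/\eta$ and $x=1/(40\eta)$. We obtain
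$$P\Big(\sum_ip(Z_i)\ge\tfrac12\Big)\le\epsilon(\eta)u+\mathcal I/\eta.\tag{7}$$

Now suppose that $A(W)>s_0/\eta$. Then every $w$ is outer, or has $r(w,Z_i)>4s(w)$ for some $i$, or has $A_4(w)=A(w)>s(w)/\eta$. Averaging over $w\sim P_W$,
$$1\le p_{\rm out}+\sum_ip(Z_i)+P\big(A_4(\widetilde W)>s(\widetilde W)/\eta\mid S\big).$$
By (3), either the event in (7) occurs or the last term is at least $1/4$. By (5) and Markov's inequality, the latter has probability at most $\epsilon(\eta)u$. ∎

Write $a(w)=\mathbb EA_K(w)$ and
$$G(w)\triangleq\frac{A_K(w)-a(w)}{s(w)}=\sum_ig(w,Z_i),$$
where $g(w,\cdot)$ is the centered version of $\min\{r(w,\cdot)/s(w),K\}$. Thus $|g|\le2K$ and $n\mathbb Eg(w,Z)^2\le CK^2v(w)$.

The second property is that $G(W)$ has a light upper tail, although $W$ depends on the data. The proof adds violating samples one at a time, an idea taken from Clarkson's algorithm for linear programming [16].

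**Lemma 7.** *For $x\ge C$, we have $P(G(W)\ge2Kx)\le Cue^{-x}$.*

*Proof.* Let $e(w,z)=(r(w,z)-Ks(w))_+$, which vanishes for $z\notin\mathcal O_w$. Then
$$A(w)=a(w)+s(w)G(w)+\sum_ie(w,Z_i).$$
For $J\subseteq\{1,\dots,n\}$, define
$$\Psi_J(w)=a(w)+2Kx\,s(w)+\sum_{j\in J}e(w,Z_j).$$
By Lemma 5, $\Psi_J\ge(2Kx-12)s_0$. Choose $w_J$, depending only on $(Z_j)_{j\in J}$, that minimizes $\Psi_J$ to within $24s_0$. Since $\Psi_\emptyset(w_0)\le(2Kx+12)s_0$, we may take $w_\emptyset=w_0$.

Start with $J=\emptyset$. While some $i\notin J$ has $e(w_J,Z_i)>0$, add one such $i$ to $J$. If $G(W)\ge2Kx$, then the final set $J$ satisfies
$$\Psi_J(w_J)+s(w_J)\big(G(w_J)-2Kx\big)=A(w_J)\ge A(W)\ge\Psi_J(W)\ge\Psi_J(w_J)-24s_0.$$
Hence $G(w_J)\ge2Kx-24$. With $k=|J|$, this implies
$$\sum_{i\notin J}\frac{g(w_J,Z_i)}{2K}\ge x-1-k.\tag{8}$$

For $k=0$, Lemma 2 bounds the probability of (8) by $Cue^{-x}$, because $v(w_0)\le2u$.

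For $k\ge1$, fix distinct indices $i_1,\dots,i_k$. They can be added in this order only if $Z_{i_j}\in\mathcal O_{w_{\{i_1,\dots,i_{j-1}\}}}$ for every $j$. Since $\mathcal O_{w_0}=\mathcal N$, Lemma 4 bounds the probability of this by $(2u/n)(4\eta/n)^{k-1}$. The remaining samples are independent of $Z_{i_1},\dots,Z_{i_k}$. By the first part of Lemma 2, (8) therefore has conditional probability at most $Ce^{k-x}$. There are at most $n^k$ sequences of length $k$, so the total contribution is at most
$$Cue^{-x}\sum_{k\ge1}(4e\eta)^{k-1}\le Cue^{-x}.\qquad∎$$

### C. Individual Sample Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ such that, for every $n$, $\mu$ and $\ell$, every ERM satisfies*
$$\sum_{i=1}^nI(W;Z_i)\ \ge\ c\,P\big(L_S(\widetilde W)>L_S(W)\big).$$

*Proof.* Let $M=\max\{s(W),s(\widetilde W)\}$. We bound from both sides the mean of the bounded statistic
$$T=\frac{A_K(\widetilde W)-A_K(W)}{M}.$$

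*1) Upper bound.* We have
$$T=\frac{a(\widetilde W)-a(W)}M+\sum_i\tau(W,\widetilde W,Z_i),\qquad\tau(w,w',z)=\frac{s(w')g(w',z)-s(w)g(w,z)}{\max\{s(w),s(w')\}}.$$
The first term is bounded and antisymmetric in the i.i.d. pair $(W,\widetilde W)$, so its mean is zero. Also $|\tau|\le4K$. For an independent $\widetilde Z\sim\mu$, the variable $\tilde\tau=\tau(W,\widetilde W,\widetilde Z)$ is centered, with $n\mathbb E\tilde\tau^2\le CK^2u$.

As in [2], [3], we use the variational representation of relative entropy. Since $I(W,\widetilde W;Z_i)=I(W;Z_i)$ and $4K\eta^4\le1$, it gives
$$\eta^4\,\mathbb E\tau(W,\widetilde W,Z_i)\le I(W;Z_i)+\log\mathbb Ee^{\eta^4\tilde\tau}\le I(W;Z_i)+\eta^8\,\mathbb E\tilde\tau^2.$$
Summing over $i$,
$$\mathbb ET\le\eta^{-4}\mathcal I+C\eta^2u.\tag{9}$$

*2) Lower bound on a good event.* Let
$$E=\{A(W)\le s_0/\eta\}\cap\{A_4(\widetilde W)\ge-s(\widetilde W)/\eta\}.$$
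By Lemma 6 and (5), $P(E^c)\le\epsilon(\eta)u+\mathcal I/\eta$. We claim that on $E$,
$$T\ge T_0\triangleq\frac{\min\{\Delta(\widetilde W),s(\widetilde W)\}}M\in[0,1].$$
Note that $A_K(W)\le A(W)$. If no term of $A_K(\widetilde W)$ is truncated, the numerator of $T$ is thus at least $\Delta(\widetilde W)$. Otherwise,
$$A_K(\widetilde W)\ge A_4(\widetilde W)+(K-4)s(\widetilde W)\ge(1/\eta+1)s(\widetilde W),$$
and the numerator is at least $s(\widetilde W)$. This proves the claim.

If both $W$ and $\widetilde W$ are inner, then $T_0=\min\{\Delta(\widetilde W)/s_0,1\}$. Hence $\mathbb ET_0\ge u-2p_{\rm out}$.

Given that $\widetilde W=w$ is outer, the event $\{\Delta(w)\ge s(w),\ W\text{ is inner}\}$ has probability at least $\eta-\eta^2$ by (3), and $T_0=1$ on it. Hence $\mathbb ET_0\ge\eta p_{\rm out}/2$. Using the first estimate when $p_{\rm out}\le u/4$ and the second otherwise, we get $\mathbb ET_0\ge\eta u/8$.

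*3) The remaining event.* We always have $T\ge-Q$, where
$$Q=12+G(W)_++|A_4(\widetilde W)|/s(\widetilde W).$$
By Lemma 7 and (5), $P(Q>4Kx)\le Cue^{-x}$ for $x\ge C$. Integrating gives $\mathbb E(Q-4K/\eta)_+\le\epsilon(\eta)u$. Therefore
$$\begin{aligned}\mathbb ET&\ge\mathbb ET_0-(1+4K/\eta)P(E^c)-\mathbb E(Q-4K/\eta)_+\\&\ge\eta u/8-C\eta^{-2}\epsilon(\eta)u-C\eta^{-3}\mathcal I.\end{aligned}\tag{10}$$

For a sufficiently small universal $\eta$, (9) and (10) imply $\eta u/16\le C\eta^{-4}\mathcal I$. Since $u=\eta^3\delta$, we conclude that $\mathcal I\ge\eta^8\delta/C$. ∎

If the algorithm does not depend on the order of the samples, all the terms $I(W;Z_i)$ are equal. This gives the following limit on the ISMI bound.

**Corollary 1.** *For every order-invariant ERM, and in particular whenever the minimizer is almost surely unique, $I(W;Z_i)\ge c\delta/n$. The right side of (1) is then at least $R\sqrt{2c\delta/n}$.*

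**Remark 1.** When $\delta$ stays bounded away from zero, a bound of the form (1) for such an ERM can decay faster than $1/\sqrt n$ only if $R$ decreases with $n$. This is the route taken in [5], and Corollary 1 shows that it is necessary.

**Remark 2.** The dependence on $\delta$ is optimal for every $n$. Let $\mu$ be uniform on $\mathcal Z=\mathcal W=\{1,\dots,N\}$ with $N>n$, let $\ell(w,z)=\mathbf 1\{w=z\}$, and let $W$ be a uniformly chosen unobserved point. By symmetry, $I(W;Z_i)=\log\frac N{N-1}$. Since $\delta=1-(1-1/N)^n$, we have $\mathcal I=-\log(1-\delta)\sim\delta$ as $N\to\infty$.

## IV. Scalar Convex Losses

For convex losses on the line, an exact constant is available when the dataset is split into two parts.

**Theorem 2.** *Let $f,g:\mathbb R\to\mathbb R$ be independent random convex functions. Suppose that $f+g$ almost surely has a unique minimizer $W$, and that the law of $W$ has no atoms. Then*
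$$e^{-2I(W;f)}+e^{-2I(W;g)}\le1.$$

For $f(w)=(w-2X_1)^2$ and $g(w)=(w-2X_2)^2$, we have $W=X_1+X_2$. When the entropies are finite, Theorem 2 then becomes Shannon's inequality $e^{2h(X_1)}+e^{2h(X_2)}\le e^{2h(X_1+X_2)}$. The second step of the proof uses monotone transport from Gaussian variables, following Talagrand [17] and Rioul [18]. The first step reduces arbitrary random convex functions to that setting.

*Proof.* *1) Rearrangement.* Let $a(w)$ and $b(w)$ be the right derivatives of $f$ and $g$, so that $\{W\le w\}=\{a(w)+b(w)\ge0\}$. Let $U,V$ be independent standard Gaussians, with distribution function $\Phi$ and density $\varphi$.

Let $a^*(w)$ be the quantile of the law of $a(w)$ at level $\Phi(-U)$, and $b^*(w)$ the quantile of the law of $b(w)$ at level $\Phi(-V)$. Both are nondecreasing in $w$. Define
$$W^*=\inf\{w:a^*(w)+b^*(w)\ge0\},$$
which is nondecreasing in $U$ and in $V$. We have
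$$\{W^*<w\}\subseteq\{a^*(w)+b^*(w)\ge0\}\subseteq\{W^*\le w\}.$$
The middle event has probability $F(w)=P(W\le w)$, which is continuous in $w$. Hence $W^*$ has the law of $W$, and the three events agree almost surely.

With the nondecreasing function $\beta_w(y)=P(b(w)\ge-y)$, we obtain
$$P(W\le w\mid f)=\beta_w(a(w)),\qquad P(W^*\le w\mid U)=\beta_w(a^*(w)).$$
These two variables have the same law for each $w$, and the second is nonincreasing in $U$. Among all couplings of two laws, the comonotone coupling minimizes the expectation of any convex function of the difference [19]. We apply this to $\psi(x)=x\log x$, which on $[0,1]$ is a uniform limit of convex functions defined on $\mathbb R$. For $w<w'$, it gives
$$\mathbb E\psi\big(P(w<W^*\le w'\mid U)\big)\le\mathbb E\psi\big(P(w<W\le w'\mid f)\big).$$
Sum over a finite partition of $\mathbb R$ into intervals, add the entropy of that partition under $P_W$, and take the supremum over partitions. This yields $I(W^*;U)\le I(W;f)$. Likewise, $I(W^*;V)\le I(W;g)$.

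*2) Transport.* The variable $X=\Phi^{-1}(F(W^*))$ is standard Gaussian, and $X=T_U(V)$ for a nondecreasing function $T_U$. If $I(W;f)<\infty$, then $X$ has a conditional density $p_U$ given $U$, and $p_U(X)T_U'(V)=\varphi(V)$ almost surely. Since $\mathbb EX^2=\mathbb EV^2$,
$$I(W;f)\ge I(X;U)=-\mathbb E\log T_U'(V)\ge-\log\mathbb ET_U'(V)\ge-\log\mathbb E[XV].$$
The last step is Gaussian integration by parts, in which the singular part of $T_U$ contributes a nonnegative term.

Thus $e^{-2I(W;f)}\le(\mathbb E[XV])^2$, which also holds when the information is infinite. In the same way, $e^{-2I(W;g)}\le(\mathbb E[XU])^2$. By Bessel's inequality, the sum is at most $\mathbb EX^2=1$. ∎

**Remark 3.** Let $n$ be even, let $\ell$ be convex in $w\in\mathbb R$, and let the ERM be unique with no atoms. Theorem 2 gives $I(W;Z_1,\dots,Z_{n/2})\ge\frac12\log2$, with equality for the Gaussian mean. In particular, for $n=2$ and $d=1$, the value (2) is the exact minimum over all such problems.

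## V. An Example with Dimension-Free Information

In view of (2), one might expect Theorem 1 to gain a factor $d$ when the loss is convex and the output has a density in $\mathbb R^d$. No such gain is possible.

**Theorem 3.** *For every $n\ge4$ and $d\ge1$, there are a distribution $\mu$, a cube $\mathcal W\subset\mathbb R^d$ and a loss $\ell\in[0,1]$, smooth and strongly convex in $w$, whose ERM has a bounded density and satisfies*
$$\frac cn\le I(W;Z_i)\le\frac Cn .$$

The lower bound is Corollary 1, since $\delta=1$. For the upper bound we use two lemmas, proved in Appendix B. Samples have the form $z=(y,x)$, where $y$ lies in a finite set and $x$ is independent of $y$ and uniform on $[0,1]^d$.

**Lemma 8.** *Let $\theta_k(w_1,\dots,w_k;z)$, $1\le k\le d$, be smooth in $(w,x)$, with $|\partial\theta_k/\partial w_k|\le1/(2n)$. Then the system*
$$w_k=\sum_{i=1}^n\theta_k(w_1,\dots,w_k;Z_i),\qquad k=1,\dots,d,\tag{11}$$
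*has a unique solution. As a function of $(x_1,\dots,x_n)$, for all $(y_1,\dots,y_n)$, this solution is a $C^1$ limit of ERMs of smooth, strongly convex, $[0,1]$-valued losses on a cube.*

**Lemma 9.** *Let $X$ be uniform on a closed cube, and let $\phi_j\to\phi$ in $C^1$ on that cube. Suppose that the derivative of $\phi$ is everywhere surjective. Then, for large $j$, the $\phi_j(X)$ have uniformly bounded densities with uniformly bounded supports, and these converge in $L^1$ to the density of $\phi(X)$.*

We also use the following estimate for i.i.d. uniform variables $\xi_i$ on $[0,1]$ (see Appendix B):
$$I(\xi_1+\dots+\xi_n;\xi_1)\le2/n.\tag{12}$$

*Proof of Theorem 3.* By (12), a coordinate that estimates the mean of independent uniform variables adds at most $2$ to $\mathcal I$. It therefore suffices to treat $d=2m+4$ with $m\ge1$. Write
$$w=(w_1,w_2,t_0,\dots,t_m)\in\mathbb R^2\times\mathbb C^{m+1}.$$
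We construct a system of the form (11). Its first coordinate selects four samples. These then generate the other coordinates by a real-valued form of additive secret sharing.

*1) Selecting four samples.* Let $y$ consist of $J$ independent labels, one for each of $J$ rounds. Each label equals $1,2,3,4$ with probability $1/n$ each, and $0$ otherwise. A round *succeeds* if each nonzero label is held by exactly one sample. This has probability at least $p_0=\frac3{32}e^{-4}$. Choose $J$ with $(1-p_0)^J\le1/d$.

Let $\Gamma$ list the counts of the four nonzero labels, round by round, up to the first success, or through round $J$ if there is none. Each count has mean one, and the expected number of rounds is at most $1/p_0$. Hence
$$\sum_iI(\Gamma;Z_i)\le H(\Gamma)\le C.\tag{13}$$

For a large integer $B$, let $\chi(y)$ be the sum of $B^{-4(j-1)-l}$ over the rounds $j$ in which $y$ has a nonzero label $l$. The base-$B$ digits of $\sum_i\chi(y_i)$ are then the successive counts.

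For a possible value $\gamma$ of $\Gamma$, of length $|\gamma|$, let $\bar\gamma$ be the number with digits $\gamma$. Let $\mathcal J_\gamma$ be the interval of radius $B^{-|\gamma|}/4$ around $\bar\gamma$. No value of $\Gamma$ is a prefix of another, so these intervals are disjoint for large $B$. Choose a smooth function $\sigma$ with $|\sigma'|\le1/(2n)$ that equals $\sigma_\gamma=B^{-|\gamma|}/(32n)$ on the middle half of each $\mathcal J_\gamma$.

The first equation of the system is
$$w_1=\sum_i\big[\chi(y_i)+\sigma(w_1)x_{i,1}\big].$$
For large $B$, its solution lies in the middle half of $\mathcal J_\Gamma$, and
$$(w_1-\bar\Gamma)/\sigma_\Gamma=\sum_ix_{i,1}+O(n^2/B).\tag{14}$$
Thus $w_1$ determines $\Gamma$. Using smooth cutoffs in $w_1$, we may let the later functions $\theta_k$ depend on $\Gamma$.

*2) The remaining coordinates.* If no round succeeds, set $w_k=\sum_ix_{i,k}$ for $2\le k\le d$. Otherwise, call the holders of labels $1,\dots,4$ in the successful round *leaders*. Only the leaders contribute to the remaining equations.

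Denote the last $d-1$ coordinates of $x$ for leaders 1 and 2 by $(b,\xi_0,\dots,\xi_m)$ and $(b',\xi_0',\dots,\xi_m')$, both in $\mathbb R\times\mathbb C^{m+1}$. From their own last $d-1$ coordinates, leaders 3 and 4 obtain independent uniform points $\omega_k$ and $\omega_k'$ of the unit circle, $1\le k\le m$, through the map $x\mapsto e^{2\pi\mathrm ix}$.

Put $U_k=\omega_k+\omega_k'$ and $U_{m+1}=0$, and let $\rho_k(b)=e^{2\pi\mathrm iN^kb}$ for a large integer $N$. For small $\beta,\nu>0$, set
$$\begin{aligned}w_2&=b+b',\\t_0&=\xi_0+\xi_0'+\beta U_1,\\t_k&=\rho_k(b)U_k+\nu(\xi_k+\xi_k')+\beta U_{k+1},\qquad1\le k\le m.\end{aligned}\tag{15}$$

The product $\rho_k(b)U_k$ involves three samples, but it can be written in the form (11). Define
$$P_1=\frac{t_0-\xi_0}\beta,\qquad P_{k+1}=\frac{t_k-\rho_k(b)P_k-\nu\xi_k}\beta,$$
$$P_1'=-\frac{\xi_0'}\beta,\qquad P_{k+1}'=-\frac{\rho_k(w_2-b')P_k'+\nu\xi_k'}\beta.$$
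Then $P_k$ depends only on leader 1 and the coordinates preceding $t_k$. Likewise, $P_k'$ depends only on leader 2 and those coordinates. By induction, (15) gives $U_k=P_k+P_k'$, and so
$$\rho_k(b)U_k=\rho_k(b)P_k+\rho_k(w_2-b')P_k'.$$
Making this substitution yields a system (11) whose solution is (15).

*3) Passing to the limit.* Fix $\nu$ and $N$, and let $W$ be an ERM supplied by Lemma 8. Let $\widehat W$ be $W$ with its first coordinate rescaled as in (14). For a sufficiently close approximation, $W$ and $(\Gamma,\widehat W)$ determine each other. Since $h(x_i)=0$,
$$I(W;Z_i)=I(\Gamma;Z_i)+h(\widehat W\mid\Gamma)-h(\widehat W,x_i\mid\Gamma,y_i).$$

Let $V$ have first coordinate $\sum_ix_{i,1}$, and let its other coordinates be those of step 2 with $\beta=0$. Taking $B$ large and $\beta$ small, and then applying Lemma 8, makes $\widehat W$ arbitrarily close to $V$ in $C^1$.

For every configuration of labels, the map $(x_1,\dots,x_n)\mapsto(x_i,V)$ has surjective derivative. This is clear if no round succeeds. Otherwise, one of leaders 1 and 2 is not sample $i$, and the Jacobian of $V$ in that leader's variables is triangular with nonzero diagonal.

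By Lemma 9, $W$ has a bounded density. The conditional laws in the two entropies above are fixed finite mixtures over label configurations, so these entropies converge to the corresponding entropies for $V$. We can therefore arrange that
$$\mathcal I\le H(\Gamma)+\sum_iI(V;Z_i\mid\Gamma)+1.$$

Given success, the law of $V$ does not depend on which samples are leaders. Let $I_j$ be the mutual information between $(w_2,t_0,\dots,t_m)$, with $\beta=0$, and the vector $x$ of leader $j$. By (12),
$$\sum_iI(V;Z_i\mid\Gamma)\le2+I_1+I_2+I_3+I_4+2d(1-p_0)^J.\tag{16}$$

*4) Choosing $\nu$ and $N$.* By rotation invariance, the variables $\rho_k(b)U_k$ are i.i.d. copies of $U_1$, independent of leaders 1 and 2. Also $I(b+b';b)=1/2$. Hence
$$I_1=I_2=\tfrac32+m\big[h(U_1+\nu\xi_1+\nu\xi_1')-h(U_1+\nu\xi_1')\big].$$
The variable $U_1$ has density $1/(\pi^2|t|\sqrt{4-|t|^2})$ on $|t|<2$, so its entropy is finite. The second entropy in the bracket is at least $h(U_1)$. As $\nu\to0$, the first has limit superior at most $h(U_1)$, because entropy is weakly upper semicontinuous for laws on a fixed bounded set. We can thus fix $\nu$ so that $I_1=I_2\le2$.

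Write $t=(t_1,\dots,t_m)$ and $\omega=(\omega_1,\dots,\omega_m)$. Then $I_3=h(t)-h(t\mid w_2,\omega)$. Let $q$ be the density of $\omega_1'+\nu(\xi_1+\xi_1')$, which is continuous and compactly supported. The conditional density of $t$ given $(w_2,\omega)$ is
$$\mathbb E_b\Big[\prod_{k=1}^mq\big(t_k-\rho_k(b)\omega_k\big)\,\Big|\,w_2\Big].$$
Given $w_2$, the variable $b$ is uniform on an interval. As $N\to\infty$, every nontrivial Fourier coefficient of $(\rho_1(b),\dots,\rho_m(b))$ tends to zero, so this vector converges in law to the uniform distribution on the torus.

The conditional density therefore converges pointwise and boundedly, on a fixed bounded set, to the unconditional density of $t$. Thus $I_3\to0$, and we can fix $N$ so that $I_3=I_4\le1$.

Together with (13) and (16), this gives $\mathcal I\le C$. By symmetry, $I(W;Z_i)\le C/n$. ∎

## VI. Conclusions

We showed that the individual sample informations of any ERM sum to at least a universal constant times the probability that its output is suboptimal on fresh data. Among smooth, strongly convex problems whose output has a density, the smallest possible value of $I(W;Z_i)$ is of order $1/n$ in every dimension, for $n\ge4$. For two samples and scalar convex losses, Gaussian mean estimation is exactly extremal.

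The constant in Theorem 1 is very small, and its optimal value remains open. The example in Theorem 3 is severely ill-conditioned, so it does not exclude a dimension-dependent lower bound for well-conditioned losses.

## Appendix A: Section III Details

*Proof of Lemma 5.* Fix $w$ and suppress it from the notation. Let
$$\Theta=\frac1s\Big(nm+\sum_iX(Z_i)\mathbf 1\{Z_i\notin\mathcal O\}\Big).$$
By Lemma 4, $\Theta=Y/s$ outside an event of probability at most $\min\{4\eta,2v\}$. Since $|Y|\le\max\{\Delta(w),\Delta(w_0)\}$,
$$P(|\Theta|>1)\le6\eta,\qquad\mathbb E\min\{\Theta^2,1\}\le3v.$$

Let $\Lambda$ be the difference of two independent copies of $\Theta$, and put $\lambda=\mathbb E\Lambda^2$. The variable $\Lambda$ is a sum of independent symmetric terms bounded by $4$, so $\mathbb E\Lambda^4\le3\lambda^2+16\lambda$. If $\lambda>8$, the Paley–Zygmund inequality gives $P(\Lambda^2>\lambda/2)\ge1/20$. This contradicts $P(|\Lambda|>2)\le12\eta$. Hence $\lambda\le8$ and $\mathbb E\Lambda^4\le40\lambda$. Splitting at $\Lambda^2=80$,
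$$\lambda\le80\,\mathbb E\min\{\Lambda^2,1\}+\mathbb E\Lambda^4/80\le960v+\lambda/2.$$
Thus $\mathrm{Var}\,\Theta\le\min\{4,Cv\}$. A median of $\Theta$ lies in $[-1,1]$, and the mean is within one standard deviation of it, so $|\mathbb E\Theta|\le3$.

Now $A_k/s=\Theta+\sum_i\zeta(Z_i)$ with $|\zeta|\le k\mathbf 1_{\mathcal O}$. Therefore
$$|\mathbb EA_k|/s\le3+4k\eta\le12,\qquad\mathrm{Var}(A_k/s)\le2\,\mathrm{Var}\,\Theta+2k^2n\mu(\mathcal O)\le Ck^2v.$$
The centered summands of $A_4/s$ are bounded by $6$, so Lemma 2 gives (5). ∎

## Appendix B: Section V Details

*Proof of Lemma 8.* Given the earlier coordinates, the right side of each equation in (11) is a contraction in $w_k$. The solution thus exists and is unique. It is smooth in $x$, because the Jacobian of the system is triangular with diagonal entries at least $1/2$. Let $\mathcal W$ be a cube containing the range of the solution in its interior, and define
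$$\ell_\varepsilon(w,z)=\sum_{k=1}^d\varepsilon^k\int_0^{w_k}\Big(\frac an-\theta_k(w_1,\dots,w_{k-1},a;z)\Big)\,da.$$

The Hessian of the $k$th integral is uniformly bounded on $\mathcal W$ and involves only the first $k$ coordinates. Its $(k,k)$ entry is at least $1/(2n)$. Multiplying $\nabla^2\ell_\varepsilon$ on both sides by $\mathrm{diag}(\varepsilon^{-k/2})$ therefore gives a diagonal matrix with entries at least $1/(2n)$, plus $O(\sqrt\varepsilon)$. Hence $\ell_\varepsilon$ is strongly convex for small $\varepsilon$.

Moreover,
$$\varepsilon^{-k}\frac{\partial}{\partial w_k}\sum_i\ell_\varepsilon(w,Z_i)=w_k-\sum_i\theta_k(w_1,\dots,w_k;Z_i)+O(\varepsilon)$$
in $C^1$, as a function of $(w,x_1,\dots,x_n)$. By the implicit function theorem and compactness, there is an interior critical point that converges in $C^1$ to the solution of (11). By strong convexity, it is the unique ERM. An increasing affine rescaling puts the loss in $[0,1]$. ∎

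*Proof of Lemma 9.* Partition the cube into finitely many small cubes. On each, complete $\phi$ by coordinate functions to a map whose derivative is uniformly close to one invertible matrix. This map is injective, with Jacobian bounded away from zero. The same holds for the completed $\phi_j$ when $j$ is large.

By the change of variables formula, the image densities of the completed maps are uniformly bounded and have uniformly bounded supports. They converge pointwise off the boundary of the limiting image, which is a null set, and hence in $L^1$. Integrating out the added coordinates and summing over the small cubes completes the proof. ∎

*Proof of (12).* Let $h_k=h(\xi_1+\dots+\xi_k)$. By data processing, $h_k-h_{k-1}=I(\xi_1+\dots+\xi_k;\xi_1)$ is nonincreasing in $k$. The Gaussian maximum entropy bound gives $h_n\le\frac12\log(\pi en/6)$, and the entropy power inequality gives $h_k\ge\frac12\log k$. With $k=\lfloor n/2\rfloor$,
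$$h_n-h_{n-1}\le\frac{h_n-h_k}{n-k}\le\frac{\log(\pi e/2)}n\le\frac2n.\qquad∎$$
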